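\documentclass[letterpaper,12pt]{amsart}
\usepackage{amsmath,amsthm,amssymb}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{ques}[thm]{Question}
\theoremstyle{remark}
\newtheorem*{rmk}{Remark}

\newcommand{\cc}{\mathbb{C}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cW}{\mathcal{W}}

\begin{document}

\title[Distinguishing Large-Cycle Networks]{Distinguishing Large-Cycle Networks with One Cubic}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Gross and Long proved that the semi-directed topology of a phylogenetic network with one cycle, of length at least four, is generically identifiable under the Jukes-Cantor model. We give a short proof that needs neither a computer nor a comparison of small networks. The values of a single cubic on triples of leaves determine the cycle, and pairwise distances determine the trees attached to it. In particular, the three-leaf marginals already identify the network.
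\end{abstract}

\maketitle

\section{Introduction}

Hybridization and horizontal gene transfer allow a lineage to inherit from two parents, and a history containing such events is drawn as a network. Before estimating a network from aligned DNA sequences, one needs to know that different networks produce different distributions of site patterns.

Gross and Long \cite{GL} proved this, for generic parameters, for Jukes-Cantor models on \emph{large-cycle networks}, which have one reticulation and a cycle of length at least four. Their proof computes the ideals of the four-leaf networks by machine, adds a ten-term invariant on five leaves, and reduces every pair of networks to these cases. The extensions to the Kimura models \cite{HS} and to triangle-free level-1 networks \cite{GIJ} also rest on machine computation. For equivariant models, ranks of flattenings handle cycles of length at least six, and shorter cycles are treated computationally \cite{CFG}.

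A second line of work uses inequalities. Englander et al.\ \cite{EFG} and Brits et al.\ \cite{BHIM} treat much larger classes of networks, assuming that all nontrivial edge eigenvalues and all mixing weights lie in $(0,1)$. They separate networks on three and four leaves and then pass to arbitrary networks by combinatorial arguments about restrictions.

The purpose of this paper is to give a simpler proof of the original result. As in \cite{GL}, both networks may carry any stochastic Jukes-Cantor matrices and any mixing weight in $[0,1]$.

\begin{thm}[{\cite[Theorem 1.1]{GL}}]
\label{thm: main}
Under the Jukes-Cantor model, the semi-directed topology is generically identifiable within the class of large-cycle networks.
\end{thm}

The proof uses one polynomial in the Fourier coordinates,
\[
D_{xyz}=q_{xy}\,q_{xz}\,q_{yz}-q_{xyz}^2 .
\]
Englander et al.\ \cite{EFG} observed that this cubic is zero on a three-leaf tree and positive on a three-leaf network with a cycle; see also \cite[Section 3.2]{CEE}. Its sign cannot reveal the order of the vertices around a longer cycle. Our new observation is that its \emph{size} does. For a fixed leaf $h$ below the reticulation, $|D_{hxy}|/q_{xy}^2$ grows as $x$ and $y$ move apart along the cycle. The network can therefore be read off directly, with no invariants on four or five leaves and no theorem on assembling a network from its restrictions. For the parameters allowed in \cite{BHIM,EFG}, this reading is the whole proof. A short dimension count covers the rest of the parameter space.

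Section \ref{sec: networks} describes the networks and the model, and Section \ref{sec: algebra} defines generic identifiability and the coordinates $q$. Section \ref{sec: results} proves Theorem \ref{thm: main}. In Section \ref{sec: discussion} we check that the same formulas also separate the varieties of the networks, as the proof in \cite{GL} does, and we state an open question.

\section{Phylogenetic Networks}
\label{sec: networks}

The semi-directed topology of a rooted binary network is what remains when the root is suppressed and only the edges entering reticulations keep their directions. With one reticulation, the result is a graph of the following kind.

\begin{defn}
An $n$-leaf \emph{$k$-cycle network} is a connected graph with exactly one cycle, of length $k$, together with a chosen vertex of that cycle, the \emph{reticulation vertex}. It has $n$ leaves, labeled by $[n]$, and all its other vertices have degree three. It is a \emph{large-cycle network} if $k\ge 4$. Two networks are equal if some isomorphism between them preserves the leaf labels and the reticulation vertex.
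\end{defn}

Such a network $\cN$ has as many edges as vertices, so counting degrees shows that it has $2n$ edges. Write its cycle as $v_1v_2\cdots v_kv_1$, where $v_1$ is the reticulation vertex. Deleting the edges of the cycle leaves trees $\cB_1,\dots,\cB_k$, where $\cB_i$ is rooted at its degree-one vertex $v_i$. The set $A_i\subset[n]$ of labels in $\cB_i$ is called a \emph{block}. The list $\cB_1,\dots,\cB_k$ determines $\cN$, and reversing $\cB_2,\dots,\cB_k$ gives the same network.

\subsection{The distribution of a network}

Each edge $e$ carries a $4\times4$ transition matrix $M^e$ with off-diagonal entries $\beta_e\in[0,\frac13]$ and diagonal entries $1-3\beta_e$. We use its eigenvalue $a_e=1-4\beta_e\in[-\frac13,1]$ as the parameter. For a subgraph $G$, put $a(G)=\prod_{e\in G}a_e$.

Let $\cT_1$ and $\cT_2$ be the trees obtained from $\cN$ by deleting the edges $v_kv_1$ and $v_1v_2$, respectively. Let $\psi_{\cT_i}$ be the distribution of the leaf states $(X_1,\dots,X_n)$ under the Markov process on $\cT_i$ with these matrices and a uniform root distribution. It does not depend on the root, because the matrices are symmetric. The model $\cM_\cN$ is the image of
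\[
\psi_\cN=\delta\,\psi_{\cT_1}+(1-\delta)\,\psi_{\cT_2}
\]
on the set $\Theta_\cN=[-\frac13,1]^{2n}\times[0,1]$ of stochastic parameters $\theta=((a_e),\delta)$.

\section{Generic identifiability and algebraic background}
\label{sec: algebra}

\begin{defn}
The topology of large-cycle networks is \emph{generically identifiable} if, for any two distinct $n$-leaf large-cycle networks $\cN$ and $\cN'$, the set $\{\theta\in\Theta_\cN:\psi_\cN(\theta)\in\cM_{\cN'}\}$ has Lebesgue measure zero.
\end{defn}

The proof of Theorem \ref{thm: main} relies only on the following textbook facts.

\begin{enumerate}
\item[(F1)] A leaf-labeled tree with positive edge lengths and no vertex of degree two is determined, together with its edge lengths, by the distances between its leaves \cite[Chapter 7]{SS}.
\item[(F2)] The Zariski closure of the image of a variety $Y$ under a polynomial map has dimension at most $\dim Y$, and it is irreducible if $Y$ is. A proper subvariety of an irreducible variety has smaller dimension. The real zeros of a nonzero polynomial form a set of measure zero.
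\end{enumerate}

\subsection{Fourier coordinates on two and three leaves}

Identify the four bases with $\mathbb Z_2\times\mathbb Z_2$, and let $\chi_1,\chi_2,\chi_3$ be its nontrivial characters. We need only the following Fourier coordinates \cite{ES}, where $x,y,z$ are distinct leaves:
\[
q_{xy}=\mathbb E[\chi_1(X_x)\chi_1(X_y)],\qquad
q_{xyz}=\mathbb E[\chi_1(X_x)\chi_2(X_y)\chi_3(X_z)].
\]
These are linear functions of the three-leaf marginals.

For a set $S$ of two or three leaves of a tree $\cT$, let $\cT[S]$ be the smallest subtree containing $S$. Then $q_S=a(\cT[S])$ on $\cT$. To see this, condition on the state of a vertex whose paths to the leaves in $S$ are edge-disjoint, and use $M^e\chi_i=a_e\chi_i$ and $\chi_1^2=\chi_1\chi_2\chi_3=1$. On the network we therefore have
\begin{equation}
\label{eq: q}
q_S=\delta\,a(\cT_1[S])+(1-\delta)\,a(\cT_2[S]).
\end{equation}
We write $q_\cN(\theta)$ for the vector of all these $q_S$.

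Let $e_0$ be the edge of $\cB_1$ at $v_1$. As in \cite[Section 3.1]{CEE}, put
\[
\lambda=\delta\,a_{e_0}a_{v_1v_2},\qquad \mu=(1-\delta)\,a_{e_0}a_{v_kv_1}.
\]
If $S$ is contained in $A_1$ or disjoint from it, then $\cT_1[S]$ and $\cT_2[S]$ coincide and avoid $v_1$. Otherwise both pass through $v_1$. So every $q_S$ is a polynomial in $2n-1$ \emph{reduced parameters}, namely $\lambda$, $\mu$, and the $a_e$ of the $2n-3$ edges not incident to $v_1$.

\begin{defn}
A point $\theta\in\Theta_\cN$ is \emph{regular} if it is not a zero of
\[
P_\cN=\lambda\mu\prod_{e\not\ni v_1}a_e(1-a_e)\prod_{x<y}q_{xy}.
\]
\end{defn}

The polynomial $P_\cN$ is nonzero, whether it is written in $\theta$ or in the reduced parameters.

\section{Identifiability of large-cycle networks}
\label{sec: results}

\subsection{The cubic on three leaves}

Call a set of three leaves a \emph{triangle} if they lie in three different blocks, one of which is $A_1$. For $x\in A_i$, let $r_x$ be the product of the $a_e$ along the path from $x$ to $v_i$. For $h\in A_1$, $x\in A_i$ and $y\in A_j$ with $2\le i<j\le k$, put
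\[
t_{xy}=a(v_iv_{i+1}\cdots v_j),\qquad
c_h=\delta(1-\delta)\,r_h^2\;a(v_1v_2\cdots v_kv_1).
\]
Then $q_{xy}=r_xr_yt_{xy}$.

The next lemma is the calculation behind the inequality of \cite{EFG}. We carry it out in the whole network, which shows that the same factor $c_h$ occurs for every pair $x,y$.

\begin{lemma}
\label{lem: cubic}
The cubic $D$ is zero on every triple of leaves that is not a triangle. On a triangle $\{h,x,y\}$ as above,
\[
D_{hxy}=c_h\,r_x^2\,r_y^2\,(1-t_{xy})^2 .
\]
\end{lemma}

\begin{proof}
Suppose that $S$ is not a triangle. Each $\cT_i[S]$ consists of three legs meeting at a vertex. If $S$ misses $A_1$ or lies in one block, then $\cT_1[S]=\cT_2[S]$. Otherwise exactly two leaves of $S$ share a block, and their legs are the same in both trees. In either case we can write $S=\{x,y,z\}$ so that the legs of $x$ and $y$ have the same products $\alpha$ and $\beta$ in both trees. Let $\gamma$ be the average, with weights $\delta$ and $1-\delta$, of the two products along the leg of $z$. By \eqref{eq: q},
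\[
q_{xy}=\alpha\beta,\quad q_{xz}=\alpha\gamma,\quad q_{yz}=\beta\gamma,\quad q_{xyz}=\alpha\beta\gamma,
\]
and so $D_{xyz}=0$.

For a triangle, write $t=t_{xy}$, put
\[
L_x=\delta\,r_h\,a(v_1v_2\cdots v_i),\qquad R_x=(1-\delta)\,r_h\,a(v_i\cdots v_kv_1),
\]
and define $L_y,R_y$ in the same way. Then $L_y=tL_x$, $R_x=tR_y$ and $tL_xR_y=c_h$. By \eqref{eq: q},
\begin{equation}
\label{eq: LR}
q_{hx}=r_x(L_x+R_x),\quad q_{hy}=r_y(L_y+R_y),\quad q_{hxy}=q_{xy}(L_x+R_y).
\end{equation}
Hence
\begin{align*}
D_{hxy}&=r_x^2r_y^2\,t\,\bigl[(L_x+tR_y)(tL_x+R_y)-t(L_x+R_y)^2\bigr]\\
&=r_x^2r_y^2\,t\,L_xR_y\,(1-t)^2=c_h\,r_x^2r_y^2\,(1-t)^2. \qedhere
\end{align*}
\end{proof}

\subsection{Distinguishing the networks}

\begin{lemma}
\label{lem: read}
Let $\cN$ and $\cN'$ be $n$-leaf large-cycle networks. If $\theta\in\Theta_\cN$ and $\theta'\in\Theta_{\cN'}$ are regular and $q_\cN(\theta)=q_{\cN'}(\theta')$, then $\cN=\cN'$.
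\end{lemma}

\begin{proof}
We recover $\cN$ from the vector $q_\cN(\theta)$. By regularity, $c_h\neq0$ for all $h\in A_1$, and the parameters of the edges not incident to $v_1$ lie in $J=[-\frac13,1)\setminus\{0\}$. This set is closed under multiplication, so every $t_{xy}$ lies in $J$.

\medskip
\noindent\emph{The blocks.}
By Lemma \ref{lem: cubic}, the triangles are exactly the triples on which $D\neq0$. Two leaves lie in different blocks if and only if some triangle contains both, so we know the blocks. Since $k\ge4$, the only block that meets every triangle is $A_1$.

\medskip
\noindent\emph{Their order.}
Fix $h\in A_1$. For each triangle $\{h,x,y\}$, Lemma \ref{lem: cubic} gives
\[
\rho_{xy}:=\frac{|D_{hxy}|}{q_{xy}^2}=|c_h|\Bigl(\frac1{t_{xy}}-1\Bigr)^2 .
\]
Take $x\in A_i$, $y\in A_j$ and $z\in A_l$ with $2\le i<j<l$. Put $s=t_{xy}$ and $t=t_{yz}$, so that $t_{xz}=st$. Then
\[
\sqrt{\rho_{xz}/\rho_{xy}}=\frac{1-st}{|t|\,(1-s)}>1 .
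\]
Indeed, if $t>0$, the numerator exceeds the denominator by $1-t$. If $t<0$, the numerator is at least $\frac89$ and the denominator is at most $\frac49$. By symmetry, $\rho_{xz}>\rho_{yz}$ as well. So among any three of the blocks $A_2,\dots,A_k$, the outer two are the pair with the largest $\rho$. Knowing the middle one of every three determines the order of these blocks up to reversal.

\medskip
\noindent\emph{The trees.}
Fix a block $A_i$ and a leaf $z\notin A_1\cup A_i$. For $x,y\in A_i$, the coordinate $q_{xy}$ is the product along the path from $x$ to $y$ in $\cB_i$. Also $q_{xz}=r_x\gamma$, where $\gamma$ is the weighted average of the products along the paths from $v_i$ to $z$ in $\cT_1$ and $\cT_2$. Both paths contain the edge at $z$, and $q_{xz}\ne0$, so $0<|\gamma|<1$. Give each edge $e$ of $\cB_i$ the length $-\log|a_e|$, add $-\log|\gamma|$ to the edge at $v_i$, and rename $v_i$ as $z$. All lengths are now positive, and the distances on $A_i\cup\{z\}$ are given by $-\log|q|$. By (F1), they determine the rooted tree $\cB_i$.
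\end{proof}

\begin{rmk}
Every point of $(0,1)^{2n+1}$ is regular. So on the parameter space of \cite{BHIM,EFG}, Lemma \ref{lem: read} already shows that distinct large-cycle networks have no distribution in common, which is the large-cycle Jukes-Cantor case of the full identifiability proved in \cite{BHIM}.
\end{rmk}

It remains to show that the nonregular points of one network cannot imitate the generic points of another. Let $\cW_\cN$ be the Zariski closure of $q_\cN(\cc^{2n+1})$. The dimension of the full model was found in \cite{GKM}. We need the dimension of $\cW_\cN$, and we obtain it by contracting an edge of the cycle, a device used for four leaves in \cite[Section 4.1]{GL}.

\begin{lemma}
\label{lem: dim}
For every $n$-leaf large-cycle network $\cN$, we have $\dim\cW_\cN=2n-1$.
\end{lemma}

\begin{proof}
The reduced parameters give the upper bound. For the lower bound, let $f=v_{k-1}v_k$, and let $\cW_0\subseteq\cW_1\subseteq\cW_\cN$ be the closures of the images of $\{a_f=\delta=1\}$, of $\{a_f=1\}$, and of the whole space. All three are irreducible. Choose $h\in A_1$, $x\in A_{k-2}$, $y\in A_{k-1}$ and $z\in A_k$, noting that $k-2\ge2$. By Lemma \ref{lem: cubic}, $D_{hxy}$ vanishes on $\cW_0$ but not on $\cW_1$, and $D_{hyz}$ vanishes on $\cW_1$ but not on $\cW_\cN$. Hence $\dim\cW_\cN\ge\dim\cW_0+2$.

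When $\delta=1$, only $\cT_1$ contributes to \eqref{eq: q}. Suppressing its degree-two vertices $v_1$ and $v_k$ gives a binary tree with $2n-3$ edges. Their parameters remain free when $a_f=1$, because $f$ has been merged with another edge. By (F1), the linear map from the edge lengths of this tree to its leaf distances has rank $2n-3$. Its matrix is the exponent matrix of the monomials $q_{uv}$, so $2n-3$ of these monomials are algebraically independent. Thus $\dim\cW_0\ge2n-3$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm: main}]
Let $\cN\neq\cN'$ be $n$-leaf large-cycle networks. The equation $P_{\cN'}=0$ defines a hypersurface in the space $\cc^{2n-1}$ of reduced parameters of $\cN'$. The closure $Z$ of its image under $q_{\cN'}$ has dimension at most $2n-2$. By Lemma \ref{lem: dim}, some polynomial $F$ vanishes on $Z$ but not on all of $\cW_\cN$.

Suppose that $\psi_\cN(\theta)=\psi_{\cN'}(\theta')$ with $\theta\in\Theta_\cN$ and $\theta'\in\Theta_{\cN'}$. Then $q_\cN(\theta)=q_{\cN'}(\theta')$, so by Lemma \ref{lem: read} one of the two points is not regular. If it is $\theta$, then $P_\cN(\theta)=0$. If it is $\theta'$, then $q_\cN(\theta)\in Z$. In both cases $\theta$ is a zero of the nonzero polynomial $P_\cN\cdot(F\circ q_\cN)$, and these zeros form a set of measure zero.
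\end{proof}

\section{Discussion and Open Problems}
\label{sec: discussion}

Gross and Long deduce Theorem \ref{thm: main} from a statement about the Zariski closures $\cV_\cN$ of the models. Our proof does not need that statement, but the formulas above recover it.

\begin{prop}
If $\cN$ and $\cN'$ are $n$-leaf large-cycle networks with $\cV_\cN\subseteq\cV_{\cN'}$, then $\cN=\cN'$.
\end{prop}

\begin{proof}
Projecting gives $\cW_\cN\subseteq\cW_{\cN'}$, and Lemma \ref{lem: dim} forces equality. So the $q_S$ satisfy the same rational identities for both networks. We show that these identities determine $\cN$.

The triangles are the triples on which $D$ is not identically zero, and they give the blocks and $A_1$ as before. For a block $A_i$ and a leaf $z\notin A_1\cup A_i$, the coordinates of pairs in $A_i\cup\{z\}$ are path products on $\cB_i$, as in the proof of Lemma \ref{lem: read}. So four of these leaves satisfy $q_{wx}q_{w'x'}=q_{wx'}q_{w'x}$ identically exactly when they induce the quartet $ww'|xx'$. A binary tree is determined by its quartets \cite[Chapter 6]{SS}, so we obtain $\cB_i$.

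Finally, take $h,x,y,z$ and $s=t_{xy}$ as in the second step of Lemma \ref{lem: read}. Put
\[
E_y=\frac{q_{hxy}}{q_{xy}}+\frac{q_{hyz}}{q_{yz}}-\frac{q_{hxz}}{q_{xz}}-\frac{q_{hy}\,q_{xz}}{q_{xyz}},
\]
and define $E_x$ and $E_z$ by permuting $x,y,z$. Since $q_{xyz}=r_yq_{xz}=sr_xq_{yz}$, equation \eqref{eq: LR} gives
\begin{align*}
E_y&=(L_x+R_y)+(L_y+R_z)-(L_x+R_z)-(L_y+R_y)=0,\\
E_x&=(L_x+R_y)+(L_x+R_z)-(L_y+R_z)-(L_x+R_x)/s\\
&=L_x(2-s-1/s).
\end{align*}
Thus $E_x$ is not identically zero, and by symmetry neither is $E_z$. This singles out the middle one of any three of $A_2,\dots,A_k$, which gives their order up to reversal.
\end{proof}

The proof of Theorem \ref{thm: main} uses a distribution only through the coordinates $q_S$. The theorem therefore remains true when only the three-leaf marginals are observed, a strengthening that we have not found in the literature. The identifiability results of \cite{BHIM,GIJ} suggest asking how far this extends.

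\begin{ques}
Do the three-leaf marginals identify every triangle-free level-1 network on the parameter space of \cite{BHIM}, under the Jukes-Cantor model and under the two Kimura models?
\end{ques}

\begin{thebibliography}{99}

\bibitem{BHIM}
J.~Brits, N.~Holtgrefe, L.~van Iersel, and S.~Martin.
On tree-network distinguishability and full identifiability of phylogenetic networks.
arXiv:2607.12919, 2026.

\bibitem{CFG}
M.~Casanellas, J.~Fern\'andez-S\'anchez, E.~Gross, B.~Hollering, and S.~Sullivant.
Phylogenetic networks evolving under equivariant models.
arXiv:2612.22781, 2026.

\bibitem{CEE}
B.~Currie, A.~K. Englander, J.~A. Esparza-Lozano, E.~Gross, M.~Hill, C.~Long, D.~Olds, K.~O'Connor, U.~Ranasinghe, and C.~Sum.
Semialgebraic conditions for identifying triangles in phylogenetic networks.
arXiv:2606.26673, 2026.

\bibitem{EFG}
A.~K. Englander, M.~Frohn, E.~Gross, N.~Holtgrefe, L.~van Iersel, M.~Jones, and S.~Sullivant.
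Identifiability of phylogenetic level-2 networks under the Jukes-Cantor model.
bioRxiv preprint, 2025.

\bibitem{ES}
S.~N. Evans and T.~P. Speed.
Invariants of some probability models used in phylogenetic inference.
\emph{Ann. Statist.}, 21:355--377, 1993.

\bibitem{GIJ}
E.~Gross, L.~van Iersel, R.~Janssen, M.~Jones, C.~Long, and Y.~Murakami.
Distinguishing level-1 phylogenetic networks on the basis of data generated by Markov processes.
\emph{J. Math. Biol.}, 83, 2021. arXiv:2007.08782.

\bibitem{GKM}
E.~Gross, R.~Krone, and S.~Martin.
Dimensions of level-1 group-based phylogenetic networks.
\emph{Bull. Math. Biol.}, 86, 2024. arXiv:2307.15166.

\bibitem{GL}
E.~Gross and C.~Long.
Distinguishing phylogenetic networks.
\emph{SIAM J. Appl. Algebra Geom.}, 2:72--93, 2018. arXiv:1706.03060.

\bibitem{HS}
B.~Hollering and S.~Sullivant.
Identifiability in phylogenetics using algebraic matroids.
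\emph{J. Symbolic Comput.}, 104:142--158, 2021. arXiv:1909.13754.

\bibitem{SS}
C.~Semple and M.~Steel.
\emph{Phylogenetics}.
Oxford University Press, 2003.

\end{thebibliography}

\end{document}
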